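# A Shorter Proof of the Necessary and Sufficient Conditions for Class Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *class incremental learning* (CIL), one classifier must handle the classes of many tasks without being told which task an input comes from. Kim, Xiao, Konishi, Ke and Liu proved that a small CIL cross-entropy is equivalent to good *within-task prediction* (WP) together with good *task-id prediction* (TP) or good *out-of-distribution* (OOD) detection. This paper gives a simpler, self-contained proof. The main work in the original argument is to estimate a TP probability obtained by normalizing detector scores. We avoid that estimate by using the *odds* against the true task: the odds bound the cross-entropy, and normalization does not change them. Sufficiency then takes one line and has a smaller bound, and necessity needs no further computation.

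## 1 Introduction

A continual learner receives its tasks one after another, and each task brings its own classes. Two standard settings differ in what is known at test time [10].

**Class incremental learning** (CIL). After learning tasks $1,\dots,T$, the model receives an input $x$ alone and must choose among the classes of all tasks.

**Task incremental learning** (TIL). The model receives $x$ and its task-id, and must choose among the classes of that task.

Kim et al. [1] split a CIL prediction into *within-task prediction* (WP), which is the TIL problem, and *task-id prediction* (TP). They then related TP to *out-of-distribution* (OOD) detection, in which each task has a detector that estimates whether $x$ belongs to it. Their main result is that good WP and good TP or OOD detection are *necessary* and *sufficient* for good CIL. Its precise form consists of Theorems 1–4 of [1].

This paper proves all four statements with no added hypothesis. The one that requires real work is the passage from OOD detection to TP. Suppose the detectors output $q_1,\dots,q_T$, the true task is $k_0$, and TP uses the probabilities $t_k=q_k/\sum_l q_l$. Our argument for this passage is

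$$
-\log t_{k_0}\;\le\;\frac{1-t_{k_0}}{t_{k_0}}\;=\;\frac{\sum_{k\ne k_0}q_k}{q_{k_0}} .
$$

The normalizing constant has cancelled. Each score now occurs exactly once, so the hypothesis on each detector can be substituted directly.

The original proofs are already elementary, and the saving is modest in absolute length. Still, it removes their only multi-step estimate, along with a superfluous term in the bound. We also replace the separate arguments for necessity with a single factorization, which repairs a normalization slip in one of them.

## 2 Related Work

The framework, the theorems, the decomposition of the CIL loss, and the two conversions between TP and OOD detection are due to Kim et al. [1]. Their journal paper [2] states the same TP–OOD bound and extends the theory to the open world, and [3] studies the learnability of CIL. HiDe-Prompt [4] and HiDe-PET [5] adapt the decomposition to pre-trained models, and the latter also relates task inference to OOD detection. Other papers develop methods for predicting the task [6, 7]. We know of no earlier proof of the full result that is simpler than the one in [1, Appendix A]. Our line-by-line comparison is with that proof, as we have not checked the appendices of the later papers in full.

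Writing a normalized probability in terms of score ratios is a standard device. The closest use we know is by Titsias [8], who starts from it to derive the one-vs-each bound for the softmax. A bound of Bouchard [9], reviewed in [8], implies an analogue of our Theorem 5(i) in which $q_k/(1-q_k)$ is normalized instead of $q_k$. Our contribution is the use of the ratio form to simplify and sharpen the argument of [1]. The proofs below do not invoke any cited result.

## 3 CIL by Within-Task Prediction and Task Odds

This section fixes the setting, states the sufficient conditions, and then states the necessary ones. Theorems 1–4 and Corollary 1 have the same numbers as their counterparts in [1]. Appendix A contains the complete proof.

### 3.1 Factoring a CIL Model

Let $\mathbf X_{k,j}$ be the domain of class $j$ of task $k$, and let $\mathbf X_k=\bigcup_j\mathbf X_{k,j}$. There are $T$ tasks, each with finitely many classes. The two assumptions of [1] can be stated as one.

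**Assumption 1.** The sets $\mathbf X_{k,j}$ are pairwise disjoint.

Each $x\in\mathbf X=\bigcup_k\mathbf X_k$ therefore has a unique true label $(k_0,j_0)$. We abbreviate the predictions at $x$ as follows, where $D$ is the conditioning event used in [1].

| Predictor | Notation in [1] | Here | Constraint |
|---|---|---|---|
| CIL | $\mathbf P(x\in\mathbf X_{k,j}\mid D)$ | $c_{k,j}$ | distribution over $(k,j)$ |
| WP | $\mathbf P(x\in\mathbf X_{k,j}\mid x\in\mathbf X_k,D)$ | $w_{k,j}$ | distribution over $j$ for each $k$ |
| TP | $\mathbf P(x\in\mathbf X_k\mid D)$ | $t_k$ | distribution over $k$ |
| OOD | $\mathbf P'_k(x\in\mathbf X_k\mid D)$ | $q_k$ | $0\le q_k\le1$ |

The first three are linked by

$$c_{k,j}=w_{k,j}\,t_k. \tag{1}$$

Any WP and TP define a CIL model through Eq. 1. Conversely, any CIL model factors in this way: put $t_k=\sum_j c_{k,j}$ and $w_{k,j}=c_{k,j}/t_k$, taking $w_{k,\cdot}$ uniform if $t_k=0$.

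*Remark 1.* Neither this factorization nor any conversion below uses the true label. Each defines a single predictor for all inputs, and the bounds hold at every $x$ that satisfies the hypotheses.

### 3.2 Good WP and TP Give Good CIL

The labels are one-hot, so each cross-entropy is the negative natural logarithm of the probability given to the correct answer:

$$
H_{CIL}(x)=-\log c_{k_0,j_0},\qquad H_{WP}(x)=-\log w_{k_0,j_0},\qquad H_{TP}(x)=-\log t_{k_0}.
$$

Losses take values in $[0,\infty]$. The thresholds $\epsilon,\delta,\delta_k,\eta$ below are nonnegative real numbers.

**Theorem 1.** *We have*

$$H_{CIL}(x)=H_{WP}(x)+H_{TP}(x). \tag{2}$$

*In particular, $H_{WP}(x)\le\epsilon$ and $H_{TP}(x)\le\delta$ imply $H_{CIL}(x)\le\epsilon+\delta$.*

**Corollary 1.** *Let $x$ have any distribution on $\mathbf X$. i) If $\mathbb E[H_{TP}]\le\delta$, then $\mathbb E[H_{CIL}]\le\mathbb E[H_{WP}]+\delta$. ii) If $\mathbb E[H_{WP}]\le\epsilon$, then $\mathbb E[H_{CIL}]\le\epsilon+\mathbb E[H_{TP}]$.*

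Both are proved in Appendix A.1. Eq. 2 appears within the proof in [1]. We keep it as an equality because it also yields necessity.

### 3.3 Between TP and OOD Detection

Detector $k_0$ should accept $x$, and every other detector should reject it. Their losses are

$$
H_{OOD,k}(x)=\begin{cases}-\log q_k,&k=k_0,\\ -\log(1-q_k),&k\ne k_0.\end{cases}
$$

**Theorem 2.** *i) Suppose $H_{TP}(x)\le\delta$, and put $q_k=t_k$. Then $H_{OOD,k}(x)\le\delta$ for every $k$.*

*ii) Suppose $H_{OOD,k}(x)\le\delta_k$ for every $k$, and put $t_k=q_k/\sum_lq_l$. Then*

$$H_{TP}(x)\le e^{\delta_{k_0}}\sum_{k\ne k_0}\bigl(1-e^{-\delta_k}\bigr). \tag{3}$$

The proof is in Appendix A.2. The bound stated in [1] is

$$
\Bigl(\sum_k\mathbf 1_{x\in\mathbf X_k}e^{\delta_k}\Bigr)\sum_k\bigl(1-e^{-\delta_k}\bigr)
=e^{\delta_{k_0}}\sum_{k}\bigl(1-e^{-\delta_k}\bigr). \tag{4}
$$

It contains the additional term $k=k_0$, which contributes $e^{\delta_{k_0}}-1\ge0$. Thus Theorem 2 implies its counterpart in [1]. The same is true of the next theorem, which is proved in Appendix A.3.

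**Theorem 3.** *Suppose $H_{WP}(x)\le\epsilon$ and $H_{OOD,k}(x)\le\delta_k$ for every $k$. Then the CIL model $c_{k,j}=w_{k,j}\,q_k/\sum_lq_l$ satisfies*

$$H_{CIL}(x)\le\epsilon+e^{\delta_{k_0}}\sum_{k\ne k_0}\bigl(1-e^{-\delta_k}\bigr).$$

### 3.4 Necessary Conditions for Good CIL

Theorems 1 and 3 build a good CIL model from good components. The converse extracts good components from a given model.

**Theorem 4.** *Every CIL model has an associated WP, TP and family of OOD detectors such that, whenever $H_{CIL}(x)\le\eta$, we have i) $H_{WP}(x)\le\eta$, ii) $H_{TP}(x)\le\eta$, and iii) $H_{OOD,k}(x)\le\eta$ for every $k$.*

Appendix A.4 gives the proof. This completes the main result.

## 4 Comparison and Further Consequences

### 4.1 What Has Been Simplified

**Sufficiency.** The proof of Theorem 2(ii) in [1] estimates $q_{k_0}/\sum_kq_k$, in which $q_{k_0}$ occurs twice. It proceeds in four steps:

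1. Bound $q_{k_0}$ from below in the numerator and from above, by $1$, in the denominator, while bounding the other scores.
2. Add and subtract $e^{-\delta_{k_0}}$ in the denominator, and absorb the difference into the sum.
3. Rescale the fraction to the form $1/(1+u)$.
4. Take logarithms and apply $\log(1+u)\le u$.

We apply the logarithm inequality to the exact probability, before estimating anything. The upper bound on $q_{k_0}$ and the rearrangements in steps 2 and 3 are then unnecessary. The extra term in Eq. 4 is exactly the cost of giving $q_{k_0}$ two different values in step 1.

The difference matters. If every wrong detector rejects $x$ with certainty and $q_{k_0}>0$, then TP is perfect. Eq. 3 gives the correct value $0$, whereas Eq. 4 gives at best $1/q_{k_0}-1$, which can be arbitrarily large.

**Necessity.** The proof of Theorem 4 in [1] treats WP, TP and OOD detection in turn. For WP it sets $w_{k,j}=c_{k,j}$. These numbers sum to $t_k$ over $j$, so in general they do not form a distribution. We use the conditional probabilities, as Remark 4 of [1] suggests. The WP and TP claims then both follow from Eq. 2, because a nonnegative summand cannot exceed the sum.

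**What is retained.** Theorem 1 is the product rule, and Theorem 2(i) is monotonicity of probability, as in [1]. The only other fact we need is $\log z\le z-1$ for $z\ge1$. This inequality is itself a special case of the original theorem. Indeed, given $u\ge0$, choose $T>u+1$, $q_{k_0}=1$, and $q_k=u/(T-1)$ for $k\ne k_0$. With $\delta_k=H_{OOD,k}(x)$, the bound of [1] reads $\log(1+u)\le u$. So every proof of the theorem establishes the one analytic inequality that ours uses.

### 4.2 Sharper Bounds

The results here are not needed for Theorems 1–4. The odds give the exact formula

$$H_{TP}(x)=\log\Bigl(1+\frac{\sum_{k\ne k_0}q_k}{q_{k_0}}\Bigr). \tag{5}$$

If $B$ is the right side of Eq. 3, the substitution in Appendix A.2 therefore gives $H_{TP}(x)\le\log(1+B)$. This is the best possible bound under the hypotheses of Theorem 2(ii), since equality holds when $H_{OOD,k}(x)=\delta_k$ for all $k$.

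Kim et al. also observe, by letting the $\delta_k$ tend to zero, that the TP loss and the total OOD loss are comparable. Such a comparison holds for losses of every size, with constants independent of $T$.

**Theorem 5.** *i) If the $q_k$ are not all zero and $t_k=q_k/\sum_lq_l$, then $H_{TP}(x)\le\sum_kH_{OOD,k}(x)$. ii) If $q_k=t_k$ for all $k$, then $\sum_kH_{OOD,k}(x)\le2H_{TP}(x)$.*

These bounds are linear, so they also hold in expectation. Appendix B proves them and recovers the temperature-scaled extension given in [1, Appendix C].

**Limitation.** Like the original theory, these results concern the cross-entropy of predictors that have already been trained. They do not show how to learn good detectors without data from earlier tasks.

## 5 Conclusion

This paper gave a shorter proof that good WP and good TP or OOD detection are necessary and sufficient for good CIL. Passing to the odds against the true task cancels the normalizing constant, so sufficiency reduces to one substitution and its bound improves. Necessity is read from the exact decomposition of the CIL loss.

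## A Proof of the Main Result

### A.1 Proof of Theorem 1 and Corollary 1

Apply $-\log$ to Eq. 1 at $(k_0,j_0)$ to obtain Eq. 2. Taking expectations of these nonnegative losses gives the corollary. ∎

### A.2 Proof of Theorem 2

i) Detector $k_0$ gives probability $t_{k_0}$ to its correct answer. Any other detector $k$ gives probability $1-t_k\ge t_{k_0}$ to its correct answer. Hence $H_{OOD,k}(x)\le-\log t_{k_0}\le\delta$ for every $k$.

ii) The hypotheses say that $q_{k_0}\ge e^{-\delta_{k_0}}>0$ and that $q_k\le1-e^{-\delta_k}$ for $k\ne k_0$. Since $\log z=\int_1^z ds/s\le z-1$ for $z\ge1$,

$$
H_{TP}(x)\;\le\;\frac1{t_{k_0}}-1\;=\;\frac{\sum_{k\ne k_0}q_k}{q_{k_0}}\;\le\;e^{\delta_{k_0}}\sum_{k\ne k_0}\bigl(1-e^{-\delta_k}\bigr).\qquad∎
$$

### A.3 Proof of Theorem 3

Substitute Eq. 3 and $H_{WP}(x)\le\epsilon$ into Eq. 2. ∎

### A.4 Proof of Theorem 4

Factor the model as in Section 3.1, and put $q_k=t_k$. The two summands in Eq. 2 are nonnegative and their sum is at most $\eta$, which gives i) and ii). Theorem 2(i) then gives iii). ∎

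## B Additive Bounds and Temperature Scaling

Let $q_k\in[0,1]$ with $q_{k_0}>0$, let $t_k=q_k/\sum_l q_l$, and write $F=\sum_{k\ne k_0}q_k$. By Eq. 5 and $q_{k_0}\le1$,

$$
H_{TP}(x)\le\log\frac{1+F}{q_{k_0}}\le-\log q_{k_0}+\sum_{k\ne k_0}q_k. \tag{6}
$$

The first inequality uses $q_{k_0}\le 1$ in the same way as [1].

**Proof of Theorem 5.** i) If $q_{k_0}=0$, the right side is infinite. Otherwise apply Eq. 6 and $q_k\le\int_{1-q_k}^1 ds/s=-\log(1-q_k)$.

ii) Repeated use of $(1-a)(1-b)\ge1-a-b$ for $a,b\in[0,1]$ gives

$$\prod_{k\ne k_0}(1-t_k)\ge1-\sum_{k\ne k_0}t_k=t_{k_0}.$$

Multiply both sides by $t_{k_0}$ and apply $-\log$. ∎

**Theorem 6** (temperature scaling). *Let $\tau_1,\dots,\tau_T>0$.*

*i) Suppose $H_{TP}(x)\le\delta$, and put $q_k=t_k^{1/\tau_k}$. Then for every $k$,*

$$H_{OOD,k}(x)\le\max\Bigl\{\delta/\tau_k,\;-\log\bigl(1-(1-e^{-\delta})^{1/\tau_k}\bigr)\Bigr\}.$$

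*ii) Suppose $H_{OOD,k}(x)\le\delta_k$ for every $k$. Put $t_k=q_k^{1/\tau_k}/\sum_lq_l^{1/\tau_l}$ and $b_k=(1-e^{-\delta_k})^{1/\tau_k}$. Then*

$$H_{TP}(x)\le\frac{\delta_{k_0}}{\tau_{k_0}}+\sum_{k\ne k_0}b_k .$$

Theorem 5 of [1] has $\sum_kb_k/(1-b_{k_0})$ in place of the last sum. It follows from Theorem 6 because $0\le b_k<1$ for every $k$.

**Proof.** i) We have $t_{k_0}\ge e^{-\delta}$, so $t_k\le1-e^{-\delta}$ for $k\ne k_0$. Thus $q_{k_0}\ge e^{-\delta/\tau_{k_0}}$ and $q_k\le(1-e^{-\delta})^{1/\tau_k}$ for $k\ne k_0$. Substitute these into the definition of $H_{OOD,k}$.

ii) Apply Eq. 6 to the scores $q_k^{1/\tau_k}\in[0,1]$. The score of task $k_0$ is at least $e^{-\delta_{k_0}/\tau_{k_0}}$, and the score of any other task $k$ is at most $b_k$. ∎
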